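# Exact Memory Conditions for a Nonmonotone Filter-Type Trust Region Method for Full-Rank Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

Jin (2013) stated that a nonmonotone filter trust region method with bounded memory and no restoration phase has a KKT cluster point. We show that this method can cycle, modify its acceptance tests, and determine exactly how much nonmonotonicity the modified method tolerates. The reference value for the objective may be any maximum of weighted means of past values that includes the current value. The window for the constraint violation may grow without bound. We assume uniformly continuous first derivatives, uniformly full-rank Jacobians, bounded gradients and model Hessians, and an objective bounded below. We give conditions on the two memories that are necessary and sufficient to guarantee that the KKT residual tends to zero along a subsequence, and other conditions that are necessary and sufficient to guarantee this for the whole sequence. For Lipschitz derivatives, under a summability condition on the violation window, we also find the worst-case rate of every such objective rule up to a constant factor.

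## 1. Introduction

This paper is concerned with the equality constrained problem

$$
(P)\qquad \min f(x)\quad\text{s.t. } c(x)=0, \tag{1}
$$

where $f:R^n\to R$ and $c:R^n\to R^m$ are continuously differentiable.

The filter of Fletcher and Leyffer [1] judges a trial point by its objective value and its constraint violation separately. Fletcher et al. [2] proved the existence of a critical cluster point for a trust region version. Gonzaga et al. [3] and Karas et al. [4] gave filter methods all of whose cluster points are stationary. These methods use a restoration phase, which the trust funnel of Gould and Toint [5] avoids by keeping a decreasing bound on the violation.

For full-rank Jacobians and Lipschitz derivatives, $O(\epsilon^{-2})$ iteration bounds are known for an SQP method with a merit function [6] and for the switching method of Gratton and Toint [7]. Better orders are available with exact second derivatives [8], which we do not use.

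Nonmonotone methods compare a trial value with the maximum of recent values, following Grippo et al. [9], or with a weighted mean, as in Zhang and Hager [10]. Sufficient conditions and complexity bounds for unconstrained problems can be found in [11, 12]. For constrained problems, nonmonotone methods without a penalty function were developed by M. Ulbrich and S. Ulbrich [13], Su and Pu [14], and Shen et al. [15].

The work closest to ours is that of Jin [16], who refined [14] by giving the objective and the violation separate memories. Both memories are bounded, and the weights are bounded away from zero. For twice continuously differentiable data, Theorem 13 of [16] asserts that the lower limit of the KKT residual is zero. Example 1 below shows that the algorithm has to be changed for this to hold.

We keep the composite step, the switching criterion, and the two memories of [16], and change the acceptance tests. The modified method needs no restoration phase and no penalty function. We assume uniformly continuous first derivatives, uniformly full-rank Jacobians, bounded gradients and model Hessians, and an objective bounded below. The results are as follows.

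- (i) *Subsequential convergence is characterized.* The two memories define sequences $T_k$ and $D_p$ that do not depend on the problem. The lower limit of the residual is guaranteed to be zero if and only if both tend to infinity.
- (ii) *Convergence of the whole residual sequence is characterized.* The exact conditions are (F2) and (H2) of Section 2.5. The memories of [16] satisfy them, so with those memories every cluster point is a KKT point. If the weights depend only on the age of a value and the current value has positive weight, (F2) says precisely that the mean age is finite.
- (iii) *The worst-case rate is determined for every objective rule.* For Lipschitz derivatives and under (H2), the best residual after $k$ iterations is $O(T_k^{-1/2})$, and this order is attained.
- (iv) *Second derivatives are not needed for the positive results.* The negative results all hold on a single twice continuously differentiable problem, with bounded iterates and exactly solved subproblems.

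Necessity is meant in the worst case for our algorithm, over the admissible problems and model Hessians. We do not improve the order $\epsilon^{-2}$ of [6, 7]. What is new, to our knowledge, is the exact description of the admissible memories and their cost for arbitrary weights. We know of no such description even for unconstrained problems.

Section 2 introduces the step, the tests, and the memory conditions, and Section 3 states the algorithm. Section 4 proves convergence. Section 5 proves sharpness and treats particular rules.

## 2. Preliminaries and Improvements

All norms are Euclidean or spectral. Let $g=\nabla f$ and $A=\nabla c\in R^{n\times m}$, and let $Z(x)$ be the orthogonal projector onto the null space of $A(x)^T$. We put

$$
h(x)=\|c(x)\|,\qquad \chi(x)=\|Z(x)g(x)\|. \tag{2}
$$

Then $x$ is a KKT point exactly when $h(x)+\chi(x)=0$. A subscript $k$ denotes evaluation at $x_k$.

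### 2.1. The Composite Step

We use the decomposition $d=d^n+d^t$ of Byrd and Omojokun [17]. Given a radius $\Delta$, the normal step $d^n$ is the least-norm solution of

$$
\min \|c_k+A_k^Td^n\|\quad\text{s.t. } \|d^n\|\le\Delta. \tag{3}
$$

Let $q_k(d)=g_k^Td+\frac12d^TH_kd$, with $H_k$ symmetric. The tangential step $d^t$ is a feasible point of

$$
\min q_k(d^n+d^t)\quad\text{s.t. } A_k^Td^t=0,\quad \|d^t\|\le\Delta \tag{4}
$$

that satisfies, for a fixed $\kappa\in(0,1/2]$ and $\tilde g=Z_k(g_k+H_kd^n)$,

$$
\mathrm{pred}^t:=q_k(d^n)-q_k(d)\ge\kappa\|\tilde g\|\min\Big\{\frac{\|\tilde g\|}{1+\|H_k\|},\Delta\Big\}. \tag{5}
$$

The Cauchy step, and hence an exact solution of (4), satisfies (5) with $\kappa=1/2$ [18]. For a fixed $\eta\in(0,1]$ we define

$$
\mathrm{pred}^f=-q_k(d),\qquad \mathrm{pred}^c=h_k-\|c_k+A_k^Td\|,\qquad \pi=\max\{\mathrm{pred}^f,\eta\,\mathrm{pred}^c\}. \tag{6}
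$$

### 2.2. Why the Earlier Tests Must Be Changed

In [16] the violation and its predicted reduction are measured with $\|c\|^2$, and $R_k\ge f_k$ is a reference value. Given $\beta,\gamma,\rho\in(0,1)$ and $\xi_0>0$, a trial point $x$ is accepted if it meets both of the following requirements.

- Either $\|c(x)\|^2$ is at most $\beta$ times a maximum of stored violations, or $f(x)\le R_k-\gamma\|c(x)\|^2$.
- Either $\mathrm{pred}^f/\mathrm{pred}^c<\eta$, or $R_k-f(x)\ge\rho\min\{\mathrm{pred}^f,\mathrm{pred}^c+\xi_0\}$.

**Example 1.** Let $f(u,w)=2w-u$ and $c(u,w)=w-2u^2+u^3$. Take $H_k=I$ and radii at least $1$.

At $(0,0)$ the step is $(1,0)$ and $\mathrm{pred}^f=1/2$. The trial point has $f=-1$ and $\|c\|^2=1$, so it satisfies the second alternative of each requirement.

At $(1,0)$ we have $c=-1$ and $A=(-1,1)^T$. Hence $d^n=(-1/2,1/2)$, $d^t=(-1/2,-1/2)$, $\mathrm{pred}^f=-3/2$, and $\mathrm{pred}^c=1$. The trial point is the feasible point $(0,0)$, so it satisfies the first alternative of each requirement.

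The iterates therefore alternate between $(0,0)$, where $\chi=1$, and $(1,0)$, where $h=1$. All the assumptions of [16] hold, so Theorem 13 of that paper is false as stated.

### 2.3. The Two Memories

For each $k\ge0$, let $\Lambda_k$ be a compact set of probability vectors $\lambda=(\lambda_0,\dots,\lambda_k)$ that contains $(1,0,\dots,0)$. The objective reference is

$$
R_k=\max_{\lambda\in\Lambda_k}\sum_{r=0}^k\lambda_rf_{k-r}\ \ge f_k. \tag{7}
$$

In [14, 16], which use a reference of the type found in [13], $\Lambda_k$ contains one further vector. That vector has a bounded number of nonzero leading entries, all bounded away from zero. The maximum of [9] and the means of [10] also fit (7).

For the violation we store numbers $\theta_0,\theta_1,\dots$, indexed by their own counter $p$. Given integers $M_p$ with $M_0=1$ and $1\le M_{p+1}\le M_p+1$, let

$$
\bar\theta_p=\max_{0\le j<M_p}\theta_{p-j},\qquad \Theta_k=\bar\theta_{p(k)}, \tag{8}
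$$

where $p(k)$ is the value of the counter at the start of iteration $k$. No upper bound is imposed on $M_p$. The sequences $\{\Lambda_k\}$ and $\{M_p\}$ are fixed in advance.

### 2.4. The Modified Acceptance Tests

Fix $\rho,\beta\in(0,1)$. A step $d$ is accepted if

$$
f(x_k+d)\le R_k-\mathrm{pred}^f+(1-\rho)\pi, \tag{9}
$$

$$
h(x_k+d)\le\beta\Theta_k+(1-\beta)\|c_k+A_k^Td\|. \tag{10}
$$

An accepted step is of *$f$-type* if $\mathrm{pred}^f\ge\eta\,\mathrm{pred}^c$. In that case (9) reads $R_k-f(x_k+d)\ge\rho\,\mathrm{pred}^f$. Otherwise the step is of *$h$-type*, and (9) allows $f$ to increase.

If the linearized constraints are satisfied, (10) has the form of the violation test of [16]. We impose it on steps of both types, so that $\Theta_k$ acts as a funnel. This idea, and the safeguard in Step 5 below, come from [5].

### 2.5. Conditions on the Memories

For a nonnegative sequence $a=(a_k)_{k\ge0}$ define

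$$
V_0(a)=0,\qquad V_{k+1}(a)=a_k+\min_{\lambda\in\Lambda_k}\sum_{r=0}^k\lambda_rV_{k-r}(a). \tag{11}
$$

The number $V_k(a)$ depends only on $a_0,\dots,a_{k-1}$. It is nondecreasing and positively homogeneous in $a$. Since $(1,0,\dots,0)\in\Lambda_k$, and by induction on $k$, we also have

$$
V_{k+1}(a)\le V_k(a)+a_k,\qquad V_k(a+a')\le V_k(a)+\sum_{j<k}a'_j. \tag{12}
$$

Let $\mathbf 1$ be the sequence of ones and $\mathbf 1_K$ the indicator of an index set $K$. Put

$$
T_k=\max_{j\le k}V_j(\mathbf 1),\qquad D_{-1}=-1,\qquad D_p=1+D_{p-M_p}\quad(p\ge0). \tag{13}
$$

Note that $T_k\ge1$ for $k\ge1$. The index $p-M_p$ is nondecreasing and lies between $-1$ and $p-1$. Hence $D_p$ is well defined and, by induction, nondecreasing. Our conditions are the following.

- (F1) $T_k\to\infty$.
- (H1) $D_p\to\infty$.
- (F2) $\sup_kV_k(\mathbf 1_K)=\infty$ for every infinite index set $K$.
- (H2) $\sum_{p\ge0}\beta^{D_p}<\infty$.

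Clearly (F2) implies (F1), and (H2) implies (H1).

Recursion (11) is a dynamic programming equation. A *selection* is a choice of one vector $\lambda^{(k)}\in\Lambda_k$ for each $k$. It defines a Markov chain that moves from state $k+1$ to state $k-r$ with probability $\lambda_r^{(k)}$ and stops at $0$. Let $P_i(j)$ be the probability that the chain started at $i$ visits $j$, so that $P_i(i)=1$. Conditioning on the first move and using induction, we obtain

$$
V_i(a)\le\sum_{k<i}a_kP_i(k+1). \tag{14}
$$

Equality holds for all $i$ if the selection attains the minima in (11) for the sequence $a$.

The next lemma passes from index sets, which our counterexamples use, to general sequences, which the convergence proof needs.

**Lemma 2.** *Condition (F2) holds if and only if every nonnegative sequence $a$ with $\sup_kV_k(a)<\infty$ is summable.*

*Proof.* The "if" part follows by taking $a=\mathbf 1_K$. For the converse, suppose that $\sum a_k=\infty$ and $V_k(a)\le B$ for all $k$. We construct an infinite set $K$ that violates (F2).

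Fix a minimizing selection for $a$ and write $Q(j,k)=P_{j+1}(k+1)$. Then

$$
\sum_{k\le j}a_kQ(j,k)\le B\quad\text{for all } j. \tag{15}
$$

Call an index set $J$ *heavy* if $\sum_{k\in J}a_k=\infty$. We claim that for every heavy $J$ and every $\epsilon>0$ there is $k\in J$ such that

$$
J(k,\epsilon)=\{j\in J:\ j>k,\ Q(j,k)<\epsilon\}
$$

is heavy.

Suppose not, and choose a finite $F\subset J$ with $\sum_{k\in F}a_k>B/\epsilon$. A finite union of sets that are not heavy is not heavy. So some $j\in J$ with $j>\max F$ belongs to none of the sets $J(k,\epsilon)$, $k\in F$. Then $Q(j,k)\ge\epsilon$ for all $k\in F$, contrary to (15). This proves the claim.

Let $J_1$ be the set of all indices. Choose successively $k_i\in J_i$ such that $J_{i+1}=J_i(k_i,2^{-i})$ is heavy. Then $k_1<k_2<\cdots$ and $Q(k_l,k_i)<2^{-i}$ whenever $l>i$.

Put $K=\{k_1,k_2,\dots\}$. A chain started in $K+1$ visits this set at most $1+\sum_i2^{-i}=2$ times in expectation. By the Markov property at the first visit, the same bound holds for every starting state. Now (14) gives $V_i(\mathbf 1_K)\le2$ for all $i$. $\square$

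## 3. Description of the Algorithm

**Algorithm 3.**

*Step 0.* Choose $x_0$ and $\theta_0>0$ with $\theta_0\ge h(x_0)$. Choose $\Delta_{\min}>0$, $\rho\in(0,1)$, $\eta\in(0,1]$, $\kappa\in(0,1/2]$, $0<\beta_0\le\beta<1$, and $0<\gamma_0\le\gamma_1<1$. Set $k=p=0$.

*Step 1.* If $h_k+\chi_k=0$, stop. Otherwise choose a symmetric matrix $H_k$ and a radius $\Delta\ge\Delta_{\min}$, and form $R_k$ and $\Theta_k$.

*Step 2.* Compute $d=d^n+d^t$ from (3)–(5).

*Step 3.* If (9) and (10) hold, go to Step 5.

*Step 4.* Replace $\Delta$ by a number in $[\gamma_0\Delta,\gamma_1\Delta]$ and return to Step 2.

*Step 5.* Set $x_{k+1}=x_k+d$. If the step is of $h$-type, store $\theta_{p+1}=\max\{h_{k+1},\beta_0\Theta_k\}$ and increase $p$ by one. Increase $k$ by one and return to Step 1.

**Remark 4.** The symbols $\Delta_k$, $\mathrm{pred}^f_k$, $\mathrm{pred}^c_k$, and $\pi_k$ refer to the accepted step of iteration $k$.

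**Remark 5.** Let $0<t\le\Delta_{\min}$. If every trial step with $\Delta\le t$ is accepted at iteration $k$, then $\Delta_k\ge\gamma_0t$. Indeed, either the first radius is accepted, or the last rejected radius exceeds $t$.

## 4. Global Convergence of the Algorithm

The following assumptions are in force throughout this section.

- (A1) All iterates and trial points lie in a convex set $X$ on which $g$ and $A$ are uniformly continuous.
- (A2) There are constants $f_{\rm low}$ and $G$ with $f_k\ge f_{\rm low}$ and $\|g_k\|\le G$ for all $k$.
- (A3) There is $b$ with $1+\|H_k\|\le b$ for all $k$.
- (A4) There is $\sigma\in(0,1]$ with $\|A_kv\|\ge\sigma\|v\|$ for all $k$ and all $v\in R^m$.

They follow from the assumptions of [16], with $X$ the convex hull of the compact set used there. The constants $\alpha_i$ below depend only on the quantities in (A1)–(A4), on $f_0$, and on the parameters in Step 0. They do not depend on $\{\Lambda_k\}$ or $\{M_p\}$.

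**Lemma 6.** *For every iterate, $\Theta_k>0$ and $h_k\le\Theta_k\le\theta_0$. Moreover, $\beta_0\Theta_k\le\Theta_{k+1}\le\Theta_k$.*

*Proof.* The first assertion holds for $k=0$. Assume it for $k$. Since $\|c_k+A_k^Td\|\le h_k$, test (10) gives $h_{k+1}\le\Theta_k$. After an $f$-type step, $\Theta_{k+1}=\Theta_k$.

After an $h$-type step, $\theta_{p+1}\le\Theta_k$. The new window consists of $\theta_{p+1}$ and members of the old window, because $M_{p+1}\le M_p+1$. Hence $\max\{h_{k+1},\beta_0\Theta_k\}=\theta_{p+1}\le\Theta_{k+1}\le\Theta_k$. $\square$

We next bound the predicted reductions in terms of

$$
\mu_k(\Delta)=\min\{h_k,\Delta\}+\chi_k\min\{\chi_k,\Delta\},
$$

which is nondecreasing in $\Delta$.

**Lemma 7.** *There are $\alpha_1,\alpha_2>0$ such that every trial step satisfies*

$$
\mathrm{pred}^c\ge\min\{h_k,\sigma\Delta\}\ge\sigma\|d^n\|, \tag{16}
$$

$$
\mathrm{pred}^f\ge-\alpha_1\mathrm{pred}^c,\qquad \pi\ge\alpha_2\mu_k(\Delta). \tag{17}
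$$

*Proof.* The vector $v=-A_k(A_k^TA_k)^{-1}c_k$ has norm at most $h_k/\sigma$. If $\|v\|\le\Delta$, then $d^n=v$ and $\mathrm{pred}^c=h_k$. Otherwise $\Delta<h_k/\sigma$, and comparison with $\Delta v/\|v\|$ gives $\mathrm{pred}^c\ge h_k\Delta/\|v\|\ge\sigma\Delta$. In both cases (16) follows.

By (16) and Lemma 6,

$$
|q_k(d^n)|\le\Big(G+\frac{b\theta_0}{2\sigma}\Big)\|d^n\|\le\alpha_1\mathrm{pred}^c,\qquad \alpha_1=\frac1\sigma\Big(G+\frac{b\theta_0}{2\sigma}\Big).
$$

Since $\mathrm{pred}^f=\mathrm{pred}^t-q_k(d^n)$ and $\mathrm{pred}^t\ge0$, we obtain the first part of (17). We also obtain $\mathrm{pred}^t\le(1+\alpha_1/\eta)\pi$.

If $b\|d^n\|\le\chi_k/2$, then $\|\tilde g\|\ge\chi_k/2$, and (5) gives $\chi_k\min\{\chi_k,\Delta\}\le(4b/\kappa)\mathrm{pred}^t$. Otherwise

$$
\chi_k\min\{\chi_k,\Delta\}\le G\chi_k\le2bG\|d^n\|\le(2bG/\sigma)\mathrm{pred}^c.
$$

Finally, $\min\{h_k,\Delta\}\le\mathrm{pred}^c/\sigma$ and $\mathrm{pred}^c\le\pi/\eta$. Thus $\mu_k(\Delta)$ is at most a constant multiple of $\pi$. $\square$

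**Lemma 8.** *There is a nondecreasing function $\omega$, with $\omega(t)\ge t$ and $\omega(t)\to0$ as $t\downarrow0$, such that a trial step is accepted whenever*

$$
\Delta\,\omega(\Delta)\le\min\{\mu_k(\Delta),\Theta_k,\Delta\}. \tag{18}
$$

*In particular, Algorithm 3 is well defined. If $g$ and $A$ are Lipschitz continuous on $X$, one can take $\omega(t)=Lt$ for a constant $L$.*

*Proof.* Let $\omega_0$ be a common nondecreasing modulus of continuity of $g$ and $A$ on $X$, chosen linear in the Lipschitz case. Since $\|d\|\le2\Delta$, both $|f(x_k+d)-f_k-q_k(d)|$ and $\|c(x_k+d)-c_k-A_k^Td\|$ are at most

$$
e(\Delta)=2\Delta\omega_0(2\Delta)+2b\Delta^2.
$$

As $R_k\ge f_k$, test (9) holds if $e(\Delta)\le(1-\rho)\alpha_2\mu_k(\Delta)$. Test (10) holds if $e(\Delta)\le\beta(\Theta_k-\|c_k+A_k^Td\|)$. By (16) and Lemma 6,

$$
\Theta_k-\|c_k+A_k^Td\|\ge\Theta_k-h_k+\min\{h_k,\sigma\Delta\}\ge\sigma\min\{\Theta_k,\Delta\}.
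$$

It therefore suffices to set

$$
\omega(t)=\frac{2\omega_0(2t)+2bt}{\min\{(1-\rho)\alpha_2,\ \beta\sigma\}}.
$$

If $h_k+\chi_k>0$, the right side of (18) is at least a positive multiple of $\Delta$ for small $\Delta$. Hence Step 4 is executed only finitely often at iteration $k$. $\square$

We now fix $\nu=\max\{1,\eta/(\alpha_2\beta_0\gamma_0)\}$ and a number $s_0\in(0,\Delta_{\min}]$ such that

$$
\omega(s_0)\le\min\{1/\nu,\gamma_0\sigma\},\qquad s_0\omega(s_0)\le\theta_0. \tag{19}
$$

Let $h_*=\gamma_0\sigma s_0$.

**Lemma 9.** *Every accepted step satisfies $\mathrm{pred}^c_k\ge\min\{h_k,h_*\}$. There is $\alpha_3>0$ such that $\bar\theta_p\le\alpha_3\beta^{D_p}$ for every value $p$ reached by the counter.*

*Proof.* For the first assertion we may assume $h_k>0$. If $\Delta\le\min\{s_0,h_k/(\gamma_0\sigma)\}$, the right side of (18) is at least

$$
\min\{h_k,\Delta\}\ge\gamma_0\sigma\Delta\ge\Delta\omega(\Delta).
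$$

By Remark 5, $\Delta_k\ge\min\{\gamma_0s_0,h_k/\sigma\}$, and (16) gives the assertion.

Consequently the accepted step satisfies $\|c_k+A_k^Td\|\le\max\{h_k-h_*,0\}$. By (10), Lemma 6, and $\beta_0\le\beta$,

$$
\theta_{p+1}\le\psi(\bar\theta_p),\qquad \psi(t)=\beta t+(1-\beta)\max\{t-h_*,0\}.
$$

The function $\psi$ is increasing, and $\bar\theta_p$ is nonincreasing in $p$.

If $M_p\le p$, every index $j$ in the window of $p$ satisfies $j-1\ge p-M_p\ge0$, so $\bar\theta_p\le\psi(\bar\theta_{p-M_p})$. If $M_p=p+1$, then $D_p=0$ and $\bar\theta_p\le\theta_0$. By induction, $\bar\theta_p\le\psi^{D_p}(\theta_0)$, where the exponent denotes iteration.

Finally, $\psi(t)=t-(1-\beta)h_*$ for $t\ge h_*$, and $\psi(t)=\beta t$ for $t\le h_*$. With $j_0=\lceil\theta_0/((1-\beta)h_*)\rceil$, this gives $\psi^j(\theta_0)\le\theta_0\beta^{j-j_0}$ for all $j\ge0$. $\square$

For $0<s\le s_0$, we call $x_k$ *$s$-stationary* if

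$$
\chi_k<\nu\omega(s)\quad\text{and}\quad h_k<\nu s\omega(s).
$$

The next lemma shows that the violation reference cannot become too small before such a point is found.

**Lemma 10.** *If none of $x_0,\dots,x_{k-1}$ is $s$-stationary, then $\Theta_k\ge s\omega(s)$ and $\pi_j\ge\eta s\omega(s)$ for all $j<k$.*

*Proof.* By (19), $\Theta_0\ge s\omega(s)$. Suppose that $\Theta_j\ge s\omega(s)$ and that $x_j$ is not $s$-stationary. We first show that

$$
\mu_j(\Delta)\ge\nu\Delta\omega(s)\quad\text{for }\Delta\le s. \tag{20}
$$

If $\chi_j\ge\nu\omega(s)$, then $\chi_j\ge s\ge\Delta$, so $\mu_j(\Delta)\ge\chi_j\Delta$ and (20) holds. If $h_j\ge\nu s\omega(s)$, then both $h_j$ and $\Delta$ are at least $\nu\Delta\omega(s)$, by (19), and (20) holds again.

Thus (18) is satisfied for all $\Delta\le s$, and $\Delta_j\ge\gamma_0s$ by Remark 5. From (17) and (20),

$$
\pi_j\ge\alpha_2\mu_j(\gamma_0s)\ge\alpha_2\nu\gamma_0s\omega(s)\ge\frac{\eta}{\beta_0}s\omega(s).
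$$

If the step is of $f$-type, then $\Theta_{j+1}=\Theta_j$. If it is of $h$-type, then $\pi_j=\eta\,\mathrm{pred}^c_j\le\eta\Theta_j$, whence $\Theta_{j+1}\ge\beta_0\Theta_j\ge s\omega(s)$. The lemma follows by induction. $\square$

**Lemma 11.** *Let $\boldsymbol\pi=(\pi_j)$ and $\alpha_4=(\alpha_1+\eta)\alpha_3$. For every $k$,*

$$
\rho V_k(\boldsymbol\pi)\le f_0-f_{\rm low}+\alpha_4\sum_{0\le p<p(k)}\beta^{D_p}. \tag{21}
$$

*Proof.* Denote the last term of (21) by $E_k$. An $f$-type step satisfies $f_{k+1}\le R_k-\rho\pi_k$. For an $h$-type step, (9) and (17) give

$$
f_{k+1}\le R_k-\rho\pi_k+(\alpha_1+\eta)\mathrm{pred}_k^c,
$$

and $\mathrm{pred}_k^c\le\Theta_k\le\alpha_3\beta^{D_{p(k)}}$. In both cases

$$
f_{k+1}\le R_k-\rho\pi_k+E_{k+1}-E_k. \tag{22}
$$

We show by induction that $f_k\le f_0+E_k-\rho V_k(\boldsymbol\pi)$. This is clear for $k=0$. If it holds up to $k$, then, since $E_j$ is nondecreasing,

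$$
R_k\le f_0+E_k-\rho\min_{\lambda\in\Lambda_k}\sum_{r=0}^k\lambda_rV_{k-r}(\boldsymbol\pi).
$$

Substitution into (22) gives the inequality for $k+1$. Now use $f_k\ge f_{\rm low}$. $\square$

**Theorem 12.** *Let (A1)–(A4) hold, and let Algorithm 3 generate an infinite sequence $\{x_k\}$.*

*(i) If (F1) and (H1) hold, then $\liminf_{k\to\infty}(h_k+\chi_k)=0$.*

*(ii) If (F2) and (H2) hold, then $\sum_kh_k<\infty$ and*

$$
\lim_{k\to\infty}(h_k+\chi_k)=0. \tag{23}
$$

*In particular, every cluster point is a KKT point of (P).*

*(iii) If (H2) holds and $g$ and $A$ are Lipschitz continuous on $X$, then for all $k\ge1$,*

$$
\min_{j<k}\,(\chi_j^2+h_j)\le\frac{\alpha_5}{T_k}\sum_{p\ge0}\beta^{D_p}, \tag{24}
$$

*where $\alpha_5$ does not depend on either memory.*

*Proof.* (i) Suppose that the lower limit is positive. Since the algorithm does not stop, $\inf_k(h_k+\chi_k)>0$. So for some $s\in(0,s_0]$ no iterate is $s$-stationary.

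By Lemmas 9 and 10, $\alpha_3\beta^{D_{p(k)}}\ge s\omega(s)$ for all $k$. Hence $p(k)$ is bounded, by (H1), and so is $V_k(\boldsymbol\pi)$, by (21). But Lemma 10 also gives $V_k(\boldsymbol\pi)\ge\eta s\omega(s)V_k(\mathbf 1)$. This contradicts (F1).

(ii) By (H2) and (21), $V_k(\boldsymbol\pi)$ is bounded. Lemma 2 then yields $\sum_k\pi_k<\infty$. Since $\pi_k\ge\eta\min\{h_k,h_*\}$ by Lemma 9, we get $\sum_kh_k<\infty$. From (17),

$$
\sum_k\chi_k\min\{\chi_k,\Delta_k\}<\infty. \tag{25}
$$

Next we bound the variation of $\chi$ along the iterates. We have

$$
Z_k-Z_l=Z_k(I-Z_l)-(I-Z_k)Z_l,\qquad Z_k(I-Z_l)=Z_k(A_l-A_k)(A_l^TA_l)^{-1}A_l^T,
$$

and the analogous identity for $Z_l(I-Z_k)$. So $\|Z_k-Z_l\|\le2\|A_k-A_l\|/\sigma$, and

$$
|\chi_k-\chi_l|\le(1+2G/\sigma)\,\omega_0(\|x_k-x_l\|). \tag{26}
$$

We finish with a standard trust region argument. Suppose that $\chi_k>2\epsilon$ for some $\epsilon>0$ and infinitely many $k$. For each such $k$, part (i) provides a first index $l>k$ with $\chi_l<\epsilon$. By (25),

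$$
\sum_{j=k}^{l-1}\min\{\epsilon,\Delta_j\}\to0
$$

as $k\to\infty$ through these indices. For large $k$ each minimum therefore equals $\Delta_j$, and $\|x_l-x_k\|\le2\sum_{j=k}^{l-1}\Delta_j\to0$. Since $\chi_k-\chi_l>\epsilon$, this contradicts (26). Thus (23) holds.

By (A4), $A$ has full column rank at every cluster point. So $h$ and $\chi$ are continuous there, and both vanish.

(iii) Here $\omega(t)=Lt$. Put $\alpha=\nu^2L^2+\nu L$, let $\delta>0$ be the left side of (24), and set $s=\min\{s_0,\sqrt{\delta/\alpha}\}$. An $s$-stationary iterate satisfies $\chi_j^2+h_j<\alpha s^2\le\delta$, so none of $x_0,\dots,x_{k-1}$ is $s$-stationary. Applying Lemmas 10 and 11 at every index up to $k$, we get

$$
\rho\eta Ls^2\,T_k\le f_0-f_{\rm low}+\alpha_4\sum_{p\ge0}\beta^{D_p}.
$$

Since $\delta\le G^2+\theta_0$, we have $s^2\ge\delta\min\{s_0^2/(G^2+\theta_0),1/\alpha\}$. The series is at least $\beta^{D_0}=1$, and (24) follows. $\square$

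**Remark 13.** Bound (24) counts accepted steps, and hence derivative evaluations. Suppose that the radii chosen in Step 1 are bounded above. Until $\chi_k^2+h_k\le\epsilon^2$ is reached, each iteration then needs $O(\log(1/\epsilon))$ trial points, because $\Delta_k\ge\gamma_0s$ in the proof of Lemma 10.

## 5. Sharpness and Particular Rules

We now show that none of the memory conditions in Theorem 12(i) and (ii) can be weakened, and that the order $1/T_k$ in (24) is attained. As in the slow-convergence examples of Cartis et al. [19], we prescribe the values along a run first. One fixed problem will realize all the runs. It is built from a function with an interval of critical values, a phenomenon discovered by Whitney [20]. The construction by sums of Cantor sets follows an idea of Grinberg [21].

**Lemma 14.** *There are $\Phi\in C^2(R^4)$ and $\mathcal C\subset[0,1]^4$ such that $\nabla\Phi=0$ on $\mathcal C$ and $\Phi(\mathcal C)=[0,1]$.*

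*Proof.* Let $\xi$ be a smooth function on $R$ that vanishes outside $(0,1)$ and has integral $1$. Define $\varphi(0)=0$ and

$$
\varphi'(t)=\frac{14}{15}\sum_{j\ge1}\Big(\frac3{16}\Big)^j\sum_{\ell}\xi\big(3^j(t-\ell)\big).
$$

Here $\ell$ runs over the left endpoints of the gaps of length $3^{-j}$ of the middle-thirds Cantor set. For fixed $j$ the supports are disjoint, so the $j$th term has $C^1$ norm $O((9/16)^j)$. Thus $\varphi\in C^2(R)$, and $\varphi'$ vanishes on the Cantor set.

Across a gap of length $3^{-j}$, $\varphi$ increases by $\frac{14}{15}16^{-j}$. Across a retained interval of that length, it increases by

$$
\frac{14}{15}\sum_{i>j}2^{i-j-1}16^{-i}=\frac1{15}16^{-j}.
$$

Therefore $\varphi(\sum_j2e_j3^{-j})=\sum_je_j16^{-j}$ for all digits $e_j\in\{0,1\}$.

Let $\mathcal C$ be the product of four copies of the Cantor set, and put

$$
\Phi(y)=\varphi(y_1)+2\varphi(y_2)+4\varphi(y_3)+8\varphi(y_4).
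$$

Writing each base-16 digit of a number in $[0,1]$ in binary shows that $\Phi(\mathcal C)=[0,1]$. $\square$

For $x=(y,z,u,w)\in R^4\times R^4\times R\times R$, consider

$$
(P_*)\qquad\min\ \Phi(y)+\tfrac12u^2\quad\text{s.t. } w-\Phi(z)=0. \tag{27}
$$

The data are twice continuously differentiable and $\|\nabla c\|\ge1$ everywhere. In particular, $h$ and $\chi$ are continuous. Let $X=[-1,1]^{10}$.

**Lemma 15.** *Let sequences $f_k\in[1/2,1]$, $h_k\in[0,1/2]$, and $\chi_k\in(0,1/2]$ be given. There are points $x_k\in X$ at which $f$, $h$, and $\chi$ for $(P_*)$ take these values, and positive semidefinite matrices $H_k$ with $\|H_k\|\le2$, with the following property. For every $\Delta\ge3$, the step obtained by solving (3) and (4) exactly is $x_{k+1}-x_k$, and*

$$
\mathrm{pred}^c=h_k,\qquad\mathrm{pred}^f=\tfrac12\chi_k(\chi_k+\chi_{k+1}). \tag{28}
$$

*Proof.* Put $u_k=(-1)^k\chi_k$, and choose $y_k\in\mathcal C$ with $\Phi(y_k)=f_k-\chi_k^2/2$. Let $\zeta_{-1}=0$, and choose successively $\zeta_k\in[0,1]$ with $|\zeta_k-\zeta_{k-1}|=h_k$. This is possible because $h_k\le1/2$. Choose $z_k\in\mathcal C$ with $\Phi(z_k)=\zeta_k$, and put $w_k=\zeta_{k-1}$.

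At $x_k=(y_k,z_k,u_k,w_k)$ we have

$$
c_k=\zeta_{k-1}-\zeta_k,\qquad A_k=(0,0,0,1)^T,\qquad g_k=(0,0,u_k,0)^T.
$$

So the prescribed values are attained. The normal step changes only the coordinate $w$, by $-c_k=w_{k+1}-w_k$.

Let $v$ and $\bar g$ consist of the first nine components of $x_{k+1}-x_k$ and $g_k$, respectively. Then $\|v\|\le3$ and $\bar g^Tv=-\chi_k(\chi_k+\chi_{k+1})<0$. Define

$$
B_k=I-\frac{vv^T}{\|v\|^2}+\frac{\bar g\bar g^T}{\chi_k(\chi_k+\chi_{k+1})},\qquad H_k=\mathrm{diag}(B_k,0).
$$

The matrix $B_k$ is positive definite, has norm at most $2$, and satisfies $B_kv=-\bar g$. Hence $(v,0)$ is the unique solution of (4), and $\mathrm{pred}^f=-\frac12\bar g^Tv$. $\square$

We take $\theta_0=1/8$ and the radius $\max\{3,\Delta_{\min}\}$ at every iteration. The points of Lemma 15 then form a run of Algorithm 3 without rejected steps, provided that $h_0\le\theta_0$ and that (9) and (10) hold for each $k$. Such a run satisfies (A1)–(A4), with Lipschitz derivatives on $X$ and with constants independent of the memories.

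**Theorem 16.** *Let the memories and the parameters of Algorithm 3 be arbitrary, with $\theta_0=1/8$. On $(P_*)$ there are infinite runs in $X$, with $\|H_k\|\le2$ and exactly solved subproblems, that behave as follows.*

*(i) If (F1) or (H1) fails, there is a run with no KKT cluster point.*

*(ii) If (F2) or (H2) fails, there is a run with a cluster point that is not a KKT point.*

*(iii) For every $N\ge1$, there is a run with $\chi_k^2=1/(8T_N)$ for all $k\le N$.*

*Proof.* We treat the two memories in turn.

*Case 1 (the objective memory).* Given $\chi_k\in(0,1/2]$, put

$$
a_k=\tfrac12\chi_k(\chi_k+\chi_{k+1}),\qquad h_k=0,\qquad f_k=1-\rho V_k(a).
$$

Suppose that $\sup_kV_k(a)\le1/2$. Then Lemma 15 applies, all steps are of $f$-type, and (10) holds. By (7) and (11), $f_{k+1}=R_k-\rho a_k$, so (9) holds with equality. We thus obtain a run, and it remains to choose $\chi_k$.

If (F1) fails, take $\chi_k=\epsilon=\frac12(\sup_jT_j)^{-1/2}$ for all $k$. Then $V_k(a)=\epsilon^2V_k(\mathbf 1)\le1/4$, and $\chi=\epsilon$ at every cluster point.

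If (F2) fails, let $K$ be infinite with $\sup_kV_k(\mathbf 1_K)=B<\infty$, and put $\epsilon=\frac12(B+1)^{-1/2}$. Take $\chi_k=\epsilon$ for $k\in K$ and $\chi_k=2^{-k-1}\epsilon$ otherwise. Then

$$
a_k\le\epsilon\chi_k\le\epsilon^2\big(\mathbf 1_K(k)+2^{-k-1}\big).
$$

By (12), $V_k(a)\le\epsilon^2(B+1)=1/4$. The subsequence indexed by $K$ has a cluster point, at which $\chi=\epsilon$.

For (iii), let $\epsilon=(8T_N)^{-1/2}$. Take $\chi_k=\epsilon$ for $k\le N$ and $\chi_k=2^{N-k}\epsilon$ for $k>N$. Then $V_k(a)\le1/8$ for $k\le N$. For $k>N$, (12) gives

$$
V_k(a)\le\frac18+\sum_{j\ge N}\chi_j^2\le\frac18+\frac16<\frac12.
$$

*Case 2 (the violation memory).* Suppose that (H2) fails. Put $f_0=1/2$, $h_0=\beta\theta_0$, and $h_{k+1}=\beta\Theta_k$. Define recursively

$$
\begin{aligned}
&\chi_k=\tfrac12(1-\rho)\eta h_k, && f_{k+1}=\min\{1,f_k+\chi_k\}, &&\text{if } f_k<1,\\
&\chi_k=\tfrac12, && f_{k+1}=\tfrac12, &&\text{if } f_k=1.
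\end{aligned}
$$

In the first case we update $\Theta_k$ as for an $h$-type step, and in the second we leave it unchanged. The values lie in the ranges required by Lemma 15, and (10) holds with equality. We check (9) and the types.

If $f_k<1$, then (28) gives $\mathrm{pred}^f\le\chi_k/2<\eta h_k$, so the step is of $h$-type. The right side of (9) is at least $f_k-\chi_k/2+2\chi_k\ge f_{k+1}$.

If $f_k=1$, then $\eta h_k\le1/8\le\mathrm{pred}^f\le1/4$, so the step is of $f$-type. The right side of (9) is at least $3/4>f_{k+1}$. Thus we have a run.

The stored values satisfy $\theta_{p+1}=\beta\bar\theta_p$. The oldest member of the window of $p$ equals $\theta_0$ if $M_p=p+1$, and $\beta\bar\theta_{p-M_p}$ otherwise. By induction, $\bar\theta_p\ge\theta_0\beta^{D_p}$, and hence

$$
h_k\ge\beta\Theta_k\ge\theta_0\beta^{1+D_{p(k)}}. \tag{29}
$$

Consecutive iterations with $f_k<1$ use consecutive values of $p$. Since $\sum_p\beta^{D_p}=\infty$, (29) shows that every such string of iterations ends at the value $f=1$. So $\chi_k=1/2$ infinitely often, which gives a cluster point that is not a KKT point.

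If (H1) fails, the nondecreasing sequence $D_p$ is bounded, so (H2) fails as well. The same run then has $\inf_kh_k>0$ by (29), and none of its cluster points is feasible. $\square$

Theorems 12 and 16 together give the characterizations announced in the introduction. We end by making the conditions explicit. Let

$$
\tau_j=\sup_k\max_{\lambda\in\Lambda_k}\sum_{r\ge j}\lambda_r,\qquad S_k=\tau_0+\dots+\tau_{k-1}.
$$

We call the objective rule *shift-invariant* if there is a probability sequence $(\bar\lambda_r)_{r\ge0}$ such that each $\Lambda_k$ consists of $(1,0,\dots,0)$ and

$$
\Big(\bar\lambda_0,\dots,\bar\lambda_{k-1},\sum_{r\ge k}\bar\lambda_r\Big). \tag{30}
$$

In that case $\tau_j=\sum_{r\ge j}\bar\lambda_r$.

**Proposition 17.**

*(i) For every rule, $T_k\ge k/S_k$. Condition (F2) holds if $\sum_j\tau_j<\infty$ and there is $\underline\lambda>0$ with $\lambda_0\ge\underline\lambda$ for all $k$ and all $\lambda\in\Lambda_k$.*

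*(ii) For a shift-invariant rule with $\bar\lambda_0>0$, we have $k/S_k\le T_k\le2k/S_k$. Condition (F1) always holds, and (F2) holds if and only if $\sum_rr\bar\lambda_r<\infty$.*

*(iii) Condition (H1) holds if and only if $p-M_p\to\infty$. Condition (H2) holds if $\limsup_pM_p/p<1-\beta$, and fails if $\liminf_pM_p/p>1-\beta$.*

*Proof.* (i) For $j<k$ and $\lambda\in\Lambda_j$ we have $\sum_rr\lambda_r\le\tau_1+\dots+\tau_j\le S_k-1$. Induction in (11) now gives $V_j(\mathbf 1)\ge j/S_k$ for all $j\le k$.

For the second assertion, choose $\ell$ with $\sum_{j>\ell}\tau_j\le1/2$. Consider any selection and any states $i\ge t\ge1$. The chain started at $i$ can miss the set $\{t,\dots,t+\ell\}$ only by moving from some state $t+j$, with $j>\ell$, to a state below $t$. Such a move has probability at most $\tau_j$, and no state is visited twice. So the set is visited with probability at least $1/2$.

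From there the chain reaches $t$ by unit moves with probability at least $\underline\lambda^\ell$. The equality case of (14) gives

$$
V_i(a)\ge\tfrac12\underline\lambda^\ell\sum_{k<i}a_k,
$$

and (F2) follows.

(ii) Use the selection (30). The chain then makes independent downward jumps, of length $r+1$ with probability $\bar\lambda_r$, and is stopped at $0$. Let $n_k$ be the expected number of jumps from state $k$. It is nondecreasing in $k$, so (14) gives $T_k\le n_k$.

Truncate the jump lengths at $k$. This does not change the number of jumps, their sum is at most $2k$, and each has mean $S_k$. Wald's identity gives $n_kS_k\le2k$. This is a classical renewal estimate; see Erickson [22]. Since $\tau_j\to0$, we have $k/S_k\to\infty$, so (F1) holds.

Next, $\sum_j\tau_j=1+\sum_rr\bar\lambda_r$. If this sum is finite, part (i) gives (F2). Suppose that it is infinite. From state $k+1$ the chain moves to $0$ with probability $\tau_k$, and exactly one of its moves ends at $0$. Therefore, by (14),

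$$
V_i(\tau)\le\sum_{k<i}\tau_kP_i(k+1)=1\qquad(i\ge1).
$$

By Lemma 2, (F2) fails.

(iii) If the nondecreasing sequence $p-M_p$ is bounded, so is $D_p$. If $p-M_p\to\infty$, a finite limit $D$ of $D_p$ would satisfy $D=1+D$. This proves the first assertion.

For $\delta\in(0,1)$ define $t>0$ by $(1-\delta)^t=\beta$, and put $Y_p=(p+2)^t\beta^{D_p}$. By (13), $Y_p\le Y_{p-M_p}$ if $M_p\le\delta(p+2)$, and $Y_p\ge Y_{p-M_p}$ if $M_p\ge\delta(p+2)$.

If $\limsup_pM_p/p<1-\beta$, the first case applies for all large $p$ with some $\delta<1-\beta$. Then $t>1$ and $Y_p$ is bounded above, so (H2) holds. If $\liminf_pM_p/p>1-\beta$, the second case applies for all large $p$ with some $\delta>1-\beta$. Then $t<1$ and $Y_p$ is bounded away from zero, so (H2) fails. $\square$

**Remark 18.** The memories of [16] satisfy (F2) and (H2), by parts (i) and (iii), and their $S_k$ is bounded. With these memories and under the assumptions of [16], every cluster point of Algorithm 3 is a KKT point. A point with $\chi_k\le\epsilon$ and $h_k\le\epsilon^2$ is found in $O(\epsilon^{-2})$ iterations. Both conclusions persist for any window $M_p=o(p)$, and for any shift-invariant weights with $\bar\lambda_0>0$ and finite mean age.

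**Remark 19.** Assume (A1)–(A4), Lipschitz derivatives, and (H2). Consider shift-invariant weights with $\bar\lambda_0>0$ whose tails $\tau_j$ are of exact order $j^{-a}$. Theorems 12 and 16 and Proposition 17 give the following.

| Tail exponent | Worst-case iterations to reach $\chi_k^2+h_k\le\epsilon^2$ | All cluster points guaranteed to be KKT points |
|---|---|---|
| $a>1$ | of exact order $\epsilon^{-2}$ | yes |
| $a=1$ | of exact order $\epsilon^{-2}\log(1/\epsilon)$ | no |
| $0<a<1$ | of exact order $\epsilon^{-2/a}$ | no |

**Remark 20.** The rule $R_k=\max\{f_k,f_{k-1}\}$ satisfies (F1) but not (F2). Indeed, there is a selection under which every move ends at an even state, so (14) gives $V_i(\mathbf 1_K)\le1$ for the set $K$ of even indices. Bounded memory alone therefore does not ensure (23). This does not conflict with [9], where the length of the search direction is bounded by a multiple of the gradient norm. Trust region steps obey no such bound under (A3).
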